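# Exact Conditions for Identifying Post-Nonlinear Causal Direction under Outcome-Dependent and Joint Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the direction of a post-nonlinear causal model can be identified from a selected sample. For selection on the effect alone, Zhang et al. (2016) stated that identifiability can fail for only three families of noise distributions. We show that it can fail for every noise distribution, and we replace their list by a necessary and sufficient condition. We then let selection depend on both cause and effect, and drop all differentiability assumptions. For light-tailed noise we obtain a necessary and sufficient condition when outcome-dependent selection is perturbed by an arbitrary function of both variables that is bounded above and below. We obtain another for a wider class that includes logistic and latent-class selection. The same argument identifies the causal mechanism and, when the selection probability is bounded away from zero, the causal graph on any number of variables.

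## 1 Introduction

The units that enter a data set are often not representative of their population. Patients are admitted because of their symptoms, and people answer surveys for reasons related to their answers. Such selection is troublesome for causal discovery with functional causal models (Shimizu et al., 2006; Hoyer et al., 2009; Zhang & Hyvärinen, 2009), because it destroys the independence of cause and noise on which these methods rely.

We work with the post-nonlinear (PNL) model, which contains the linear and additive noise models, and ask two questions:

- For exactly which models is the causal direction identifiable under selection on the effect, and what happens when selection also depends on the cause?
- When selection depends on all the variables, can the causal mechanism and the causal graph be recovered?

The closest work on the first question is Theorem 1 of Zhang et al. (2016). It concerns smooth models with selection on the effect alone, and lists the situations in which the direction may be unidentifiable. We will see that the list omits an infinite-dimensional family. Those authors leave open selection on both variables, as well as the multi-variable problem. More recently, Qiu et al. (2026b) treated additive noise models under truncation, which preserves the derivatives of the log-density inside the retained region. The joint selection studied here need not preserve any local property of the density.

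On the second question, Zhang et al. (2016) identified additive mechanisms under selection on the effect. Qiu et al. (2026a) identified average treatment effects when the selection probability is bounded below and the outcome law belongs to certain parametric families. The idea of using extreme outcomes to overcome selection appears in D'Haultfœuille & Maurel (2013), who assume that selection becomes independent of the covariates as the outcome grows. We also use extreme outcomes, but assume no such limit. Moreover, the PNL model distorts each variable by an unknown homeomorphism, so the scale on which tails should be compared must itself be identified.

Section 2 describes the models and three kinds of selection. Section 3 contains the main results on causal direction, Theorems 1–3. Section 4 treats mechanisms and graphs. The proofs are in the Supplementary Material.

## 2 Models and Types of Selection Bias

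Let $X$ and $Y$ take values in open intervals $I$ and $J$. A *forward model* is

$$\phi(Y)=f(X)+E,\qquad E\perp\!\!\!\perp X. \tag{1}$$

Here $\phi:J\to\mathbb R$ is a homeomorphism, $f$ is continuous and non-constant, and $E$ has a positive continuous density $p_E=e^{\eta}$ on $\mathbb R$. The distribution function of $X$ is continuous and strictly increasing on $I$. We write $U=f(X)$ and $Z=\phi(Y)$, and call $f$ *bijective* if it maps $I$ one-to-one onto $\mathbb R$. A *backward model* is

$$\psi(X)=g(Y)-\tilde E,\qquad \tilde E\perp\!\!\!\perp Y, \tag{2}$$

under the corresponding conditions, with $p_{\tilde E}=e^{\zeta}$.

Selection multiplies the population law by a weight $w(x,y)\propto P(S=1\mid x,y)$, where $S$ indicates inclusion. A *weight* is any strictly positive Borel function with finite population mean. Weights that agree almost everywhere are identified. As in the analysis of Zhang et al. (2016), weights need not be bounded, so our identifiability conclusions hold in particular for selection probabilities.

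We write $F\asymp G$ if $F/G$ lies between two positive constants almost everywhere. The *interaction* of a function $W$ is

$$\square W=W(x,y)-W(x',y)-W(x,y')+W(x',y').$$

For a log-density this is the log odds ratio, whose invariance under selection on the effect is classical (see Didelez et al., 2010). We consider three nested classes of weights.

**Selection on the Effect.** Here $w=\beta(z)$, with $\beta$ arbitrary. This is outcome-dependent selection bias (OSB). In a backward model the weight is a function $v$ of $x$.

**Approximately Outcome-Dependent Selection.** Here $w\asymp\beta(z)$, and the weight of a backward model is $\asymp v(x)$. The ratio $w/\beta$ may depend on both variables in any measurable way, and its bounds may be unknown and arbitrarily wide. The case $\beta\equiv1$ covers every selection probability that is bounded away from zero.

**Tame Selection.** A weight is *tame* if $\square\log w$ is bounded on each strip $K\times J$ and $I\times K'$ with $K,K'$ compact. The bound may depend on the strip. Besides the preceding classes, this covers logistic selection with any Lipschitz index of $(x,y)$, such as a ReLU network. It also covers latent-class selection $w=\sum_{i=1}^N a_i(x)b_i(y)$ with positive continuous factors.

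A forward model with a weight in one of these classes is *reversible* within that class if some backward model, with a weight in the same class, yields the same selected distribution. Otherwise its direction is *identifiable*.

## 3 Identifiability of Causal Direction

### 3.1 Earlier Results and a Counterexample

Without selection, Zhang & Hyvärinen (2009) found that reversibility requires the noise to be Gaussian, log-gamma, or logit-beta. They call the last two families "log-mix-lin-exp" and "generalized mixture of two exponentials". Theorem 1 of Zhang et al. (2016) asserts the same restriction under OSB.

The restriction does not hold. Let $X\sim N(0,1)$ and $Y=X+E$ with $p_E(s)\propto e^{-s^2-s^4}$, and let $P(S=1\mid y)=e^{-y^2/2}$. The selected density is proportional to

$$e^{-x^2/2}\,e^{-y^2/2}\,p_E(y-x).$$

This is symmetric in $x$ and $y$, so the model is reversible. Yet it meets all the hypotheses of that theorem, and its noise belongs to none of the three families.

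The differential equation in their theorem is not at fault. Without selection, one of its unknowns is a log-density and so cannot be affine. Under OSB that unknown is the logarithm of a density divided by a weight, and in the example it is constant.

### 3.2 An Exact Criterion for PNL-OSB

Call model (1) *smooth* if $f,\phi,\eta$ are three times differentiable, $\phi'$ has no zero, and $X$ has a positive density. Smooth backward models are defined in the same way. Replacing $(\phi,f,E)$ by $(\lambda\phi+c,\lambda f,\lambda E+c)$, with $\lambda\ne0$, leaves the model unchanged. We call this a *rescaling*.

**Theorem 1** *A smooth forward model with weight $\beta(z)$ is reversible within OSB by a smooth backward model if and only if $f'$ has no zero and, after a rescaling, the model matches a row of Table 1 in which the free parameters can be chosen so that*

$$\int_{\mathbb R}\beta(z)Q(z)\,dz<\infty. \tag{3}$$

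*Every smooth reversal arises in this way. In its population $Z$ has density proportional to $\beta Q$, and its weight is proportional to $p_UV$.*

Table 1: The reversible PNL-OSB models. Here $a=e^{-u}$, $b=e^{z}$, and $1/0=\infty$.

| | $p_E(s)\propto$ | Range of $f$ | $Q(z)$ | $V(u)$ | Free parameters |
|---|---|---|---|---|---|
| 0 | arbitrary | $\mathbb R$ | $e^{cz}$ | $e^{-cu}$ | $c$ with $\mathbb Ee^{-cE}<\infty$ |
| 1 | $e^{-s^2/2}$ | $\mathbb R$ | $e^{(m-1)z^2/2+nz}$ | $e^{((1-m)u^2/2-nu)/m}$ | $m>0$, $n\in\mathbb R$ |
| 2 | $\exp(\alpha s-e^s)$, $\alpha>0$ | $e^{-f(I)}=(r,\infty)$ | $b^{\alpha}(b+n)^{-\alpha'}e^{-rb}$ | $a^{\alpha-1}(a-r)^{1-\alpha'}e^{na}$ | $\alpha'>0$, $n\ge0$ |
| 3 | $e^{\alpha s}(1+e^s)^{-\theta}$, $0<\alpha<\theta$ | any; write $e^{-f(I)}=(r,1/n)$ | $b^{\alpha}(b+n)^{-\alpha'}(1+rb)^{\alpha'-\theta}$ | $a^{\alpha-1}(a-r)^{1-\alpha'}(1-na)^{1+\alpha'-\theta}$ | $0<\alpha'<\theta$ |

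If the backward weight must come from a probability, the criterion stays exact on adding the requirement that $p_UV$ be essentially bounded. Unlike the earlier theorem, Theorem 1 assumes nothing about the zeros of $\eta''$ or $f'$.

Row 0 is the missing family. In it, the density of the cause and the selection weight exchange roles. Given any diffeomorphism $f$ onto $\mathbb R$, it applies to every noise distribution when $\beta$ is integrable. It also applies to logistic selection on $Z$ when $E$ has a moment generating function near zero. On the other hand, a non-monotone $f$ always gives identifiability, and so does a bounded $f$ unless the noise is logit-beta.

### 3.3 When Selection Also Depends on the Cause

From now on no differentiability is assumed in either direction. We use one regularity condition, and only to construct backward models.

**A1.** If $f$ is injective, then $U$ has an almost everywhere positive density on $f(I)$.

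On a compact rectangle, a bounded factor can turn any positive continuous density into any other. Information about direction must therefore come from the tails. Say that a continuous function $\rho$ on $\mathbb R$ is *slow* on an interval if $|\rho(s)-\rho(s')|\le C(1+|s-s'|)$ there, for some $C$. A tail of $E$ is slow if $\eta$ is slow on the corresponding half-line. Laplace and Student noise have two slow tails. Noise with all exponential moments finite has none.

**Theorem 2** *Consider a forward model that satisfies A1 and has a tame weight. Within tame selection, the following hold.*

*a) If neither tail of $E$ is slow, the model is reversible if and only if $f$ is bijective.*

*b) If exactly one tail is slow, the model is reversible when $f$ is bijective, and identifiable when $f$ is non-injective or bounded.*

*c) If both tails are slow, the model is reversible.*

Bijective mechanisms thus need a smaller class of weights. Call $E$ *light-tailed* if, for every $d>0$,

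$$\eta(s+d)-\eta(s)\to\mp\infty\quad\text{as }s\to\pm\infty. \tag{4}$$

Examples are finite Gaussian mixtures, densities proportional to $e^{-|s|^p}$ with $p>1$, and all continuous densities within constant factors of these. Condition (4) implies $\eta(s)/|s|\to-\infty$, so $p_E$ is bounded and has all exponential moments. Call a variable *nearly Gaussian* if its density is $\asymp$ a Gaussian density.

**Theorem 3** *Consider a forward model that satisfies A1 and has light-tailed noise and a weight $w\asymp\beta(z)$. It is reversible within approximately outcome-dependent selection if and only if $f$ is bijective and one of the following holds.*

*a) $\int\beta(z)e^{cz}dz<\infty$ for some $c\in\mathbb R$.*

*b) $p_E$ is $\asymp$ a Gaussian density of variance $\sigma^2$, and $\int\beta(z)e^{-cz^2}dz<\infty$ for some $c<1/(2\sigma^2)$.*

No tail condition is imposed on the backward model. Conditions a) and b) correspond to rows 0 and 1 of Table 1, the only rows compatible with light tails. So the exact criterion survives a bounded violation of outcome dependence of any size, with "nearly Gaussian" in place of "Gaussian".

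**Corollary 4** *Let A1 hold and let $E$ be light-tailed. Suppose that the weights in both directions are bounded above and away from zero, and are otherwise arbitrary. Then the model is reversible if and only if $f$ is bijective and both $f(X)$ and $E$ are nearly Gaussian.*

Some tail condition is needed here. Suppose that both tails are slow and $f$ is bounded. Then the population law of $(X,Z)$ is within constant factors of the product of the laws of $X$ and $E$. So is that of a backward model with Laplace noise, bounded $g$, and $Z\sim p_E$, once $\psi$ is chosen to make $\psi(X)$ Laplace in the forward population.

## 4 Identifiability of the Mechanism and the Graph

### 4.1 General Results

The argument behind Theorem 3 also compares two models with the same direction.

**Theorem 5** *Suppose that two forward models $(\phi,f,E)$ and $(\tilde\phi,\tilde f,\tilde E)$ with tame weights yield the same selected distribution. Assume that $E$ is light-tailed and $f(I)=\mathbb R$, where $f$ need not be injective.*

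*a) $\tilde\phi$ is an affine function of $\phi$, and $\tilde f$ is an affine function of $f$.*

*b) Suppose further that the weights are $\asymp\beta(z)$ and $\asymp\tilde\beta(z)$, and that $E$ is not nearly Gaussian. After rescaling the second model and absorbing a constant into its noise, $\tilde\phi=\phi$ and $\tilde f=f$. Moreover, $p_{\tilde E}(s)\asymp p_E(s)e^{-cs}$ and $\tilde\beta(z)\asymp\beta(z)e^{cz}$ for some $c$.*

The exponential factor is the one found by Zhang et al. (2016, Theorem 2) for additive models under exact OSB. In case b), the counterfactual outcome $\phi^{-1}(\phi(y)+f(x')-f(x))$ is identified exactly, although the population distribution is not.

### 4.2 With More Than Two Variables

A *light-tailed PNL model* on a directed acyclic graph (DAG) consists of equations

$$\phi_j(X_j)=f_j(X_{\mathrm{pa}(j)})+E_j .$$

Each $\phi_j$ is a homeomorphism of an open interval onto $\mathbb R$. Each $f_j$ is continuous and depends on every one of its arguments. The $E_j$ are independent and light-tailed.

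**Theorem 6** *Suppose that two light-tailed PNL models yield the same distribution after selection, where each selection probability is an arbitrary function of all the variables that is bounded away from zero. If no variable with parents has nearly Gaussian noise in the first model, then the two DAGs are equal.*

## 5 Conclusion and Discussions

Outcome-dependent selection can hide the causal direction for any noise distribution. Apart from three parametric families, this happens only when the mechanism is bijective and an exponential tilt of the selection weight can serve as a density for the effect. For light-tailed noise, the criterion is stable under arbitrary bounded dependence of the selection on the cause.

Several problems remain. Our weights are strictly positive, so truncation is not covered. Theorem 2 leaves one case undecided: exactly one slow tail, with an injective $f$ whose range is a half-line. We have no analogue of Theorem 3 for rows 2 and 3 of Table 1. Finally, Theorems 2, 3, 5 and 6 rest on the tails of the exact distribution. They give no finite-sample guarantee, and estimation will require quantitative assumptions on the selection.

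## Supplementary Material

### S1 The Basic Identity

Suppose that (1) and (2), with weights $w$ and $\tilde w$, yield the same selected law. Use the coordinates $t=\psi(x)$ and $z=\phi(y)$, and put $h=f\circ\psi^{-1}$ and $k=g\circ\phi^{-1}$. These are continuous non-constant functions on $\mathbb R$.

The forward law has the same null sets as (law of $T$) $\otimes$ Lebesgue measure. The backward law has the same null sets as Lebesgue measure $\otimes$ (law of $Z$). Comparing marginals, $T=\psi(X)$ has a positive density $p_T$ in the forward population, and $Z$ has a positive density $q$ in the backward population. Absorbing normalizing constants into the weights, we have almost everywhere

$$w\,p_T(t)\,e^{\eta(z-h(t))}=\tilde w\,q(z)\,e^{\zeta(k(z)-t)}. \tag{5}$$

The function $R(t,z)=\eta(z-h(t))-\zeta(k(z)-t)$ is continuous, and $\square R=\square\log\tilde w-\square\log w$ almost everywhere. By continuity, $\square R$ vanishes under OSB, is bounded under approximate OSB, and is bounded on strips under tame selection. In all three cases,

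$$\eta(z-f(x))-\eta(z-f(x'))=\zeta(k(z)-\psi(x))-\zeta(k(z)-\psi(x'))+O(1) \tag{6}$$

uniformly in $z$ for fixed $x,x'$, and

$$\eta(z-f(x))-\eta(z'-f(x))=\zeta(k(z)-\psi(x))-\zeta(k(z')-\psi(x))+O(1) \tag{7}$$

uniformly in $x$ for fixed $z,z'$.

### S2 Proof of Theorem 1

Assume that a smooth reversal exists. Since $\square R=0$, the mixed derivative of $R$ vanishes:

$$\eta''(z-h(t))\,h'(t)=\zeta''(k(z)-t)\,k'(z). \tag{8}$$

The open set $N=\{\eta''\ne0\}$ is nonempty because $e^\eta$ is integrable.

**Step 1: row 0.** Suppose that for some $s_0\in N$ we have $h'(t)k'(s_0+h(t))=1$ whenever $h'(t)\ne0$. On a component of $\{h'\neq0\}$, the function $k(s_0+h(t))-t$ is then a constant $s_1$, and (8) gives $\eta''(s_0)h'(t)^2=\zeta''(s_1)$. So $h'$ is a nonzero constant on this component. By continuity of $h'$, the component is $\mathbb R$.

Thus $h$ and $k$ are affine with reciprocal slopes. Rescaling the backward model and shifting its noise, we get $t=u$ and $k(z)=z$. Now (8) reads $\eta''=\zeta''$, so $p_{\tilde E}(s)\propto p_E(s)e^{-cs}$. This is row 0.

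**Step 2: the noise in the other cases.** Assume that $h$ and $k$ are not affine with reciprocal slopes. By Step 1, each $s_0\in N$ equals $z-h(t)$ at some point where $h'\ne0$ and $h'k'\ne1$. Near this point all four factors in (8) are nonzero, and $s=z-h(t)$ and $\tilde s=k(z)-t$ are local coordinates.

Put $L=\log|\eta''|$ and $\tilde L=\log|\zeta''|$. Logarithmic differentiation of (8) gives

$$h'L'(s)-\tilde L'(\tilde s)=h''/h',\qquad L'(s)-k'\tilde L'(\tilde s)=k''/k'.$$

This linear system is nonsingular, and solving it shows that $L'$ and $\tilde L'$ are differentiable. Differentiate the first equation in $z$ and divide by (8):

$$L''(s)/\eta''(s)=\tilde L''(\tilde s)/\zeta''(\tilde s).$$

Both sides must locally equal a constant $\gamma$. Hence on each component of $N$ we have $L=\gamma\eta+\delta s+\text{const}$. This expression stays finite at a finite endpoint, so $N=\mathbb R$. Integrability then forces $\eta''<0$.

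The same reasoning with the two models exchanged applies to $\zeta$, with the same $\gamma$. Since $h$ and $k$ are non-constant, (8) now shows that $h'$ and $k'$ have no zeros. Hence $f'$ has none.

Integrating $\eta'''=(\gamma\eta'+\delta)\eta''$ gives $\eta''=\frac\gamma2\eta'^2+\delta\eta'+\varepsilon$. If $\gamma=0$, then $\eta'$ is affine, or a constant plus an exponential. After rescaling, these are the noises of rows 1 and 2.

If $\gamma\neq0$, unbounded solutions blow up in finite time. So $\eta'$ decreases between two real roots of the quadratic and is a logistic curve. This is the noise of row 3, with $\theta=2/\gamma$. Integrability gives the stated ranges of $\alpha$. Rescale both models to these standard forms, and let $\alpha'$ be the shape parameter of $\tilde E$.

**Step 3: the functions.** If both noises are Gaussian, (8) gives $h'=k'=\lambda$, a constant. In the backward population, $U\mid Z\sim N(mZ+n,m)$ with $m=\lambda^2$. This is row 1.

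If one noise is Gaussian and the other log-gamma, (8) makes $e^{k}$ or $e^{-h}$ a non-constant affine function on $\mathbb R$. This is impossible because both are positive.

In the remaining cases put $a=e^{-h(t)}$, $b=e^z$, $\tilde a=e^{-t}$, and $\tilde b=e^{k(z)}$. All four are positive, and $\tilde a$ and $b$ range over all of $(0,\infty)$.

For two log-gamma noises, (8) reads $\frac{d\tilde a}{da}\frac{d\tilde b}{db}=1$. Hence $\tilde a=\lambda(a-r)$ and $\tilde b=(b+n)/\lambda$. The ranges force $\lambda>0$ and $r,n\ge0$, and $a$ ranges over $(r,\infty)$. This is row 2.

For two logit-beta noises, we may assume $h'>0$, since the family with given $\theta$ is closed under reflection. Equation (8) reads

$$\frac1{(1+ab)^2}=\frac{1}{(1+\tilde a\tilde b)^2}\,\frac{d\tilde a}{da}\,\frac{d\tilde b}{db}. \tag{9}$$

Integrating in $a$ for fixed $b$ shows that $\tilde a$ is a Möbius function of $a$. It maps the range $(r,1/n)$ of $a$ increasingly onto $(0,\infty)$, so $\tilde a=\lambda(a-r)/(1-na)$. Letting $a\downarrow r$ in (9), and integrating (9) over $(r,1/n)$, give respectively

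$$\frac{d\tilde b}{db}=\frac{1-rn}{\lambda(1+rb)^2},\qquad \frac1{\tilde b}\frac{d\tilde b}{db}=\frac{1-rn}{(1+rb)(b+n)}.$$

Therefore $\tilde b=(b+n)/(\lambda(1+rb))$, and

$$1+\tilde a\tilde b=\frac{(1-rn)(1+ab)}{(1-na)(1+rb)}.$$

This is row 3.

**Step 4: normalization.** Let $\tilde p(u\mid z)=e^{\zeta(k(z)-t)}|dt/du|$ be the conditional density of $U$ in the backward population. In rows 0 to 3 it is proportional, respectively, to

$$\begin{aligned}
&p_E(z-u)e^{-c(z-u)},\\
&e^{-(u-mz-n)^2/(2m)},\\
&a(a-r)^{\alpha'-1}(b+n)^{\alpha'}e^{-(a-r)(b+n)},\\
&a(a-r)^{\alpha'-1}(1-na)^{\theta-\alpha'-1}(b+n)^{\alpha'}(1+rb)^{\theta-\alpha'}(1+ab)^{-\theta}.
\end{aligned}$$

In each row, direct multiplication gives

$$p_E(z-u)\propto\tilde p(u\mid z)\,Q(z)V(u). \tag{10}$$

Equality of the selected laws means $\beta\,p_U\,p_E(z-u)\propto v\,q\,\tilde p(u\mid z)$. By (10), this holds exactly when $q\propto\beta Q$ and $v\propto p_UV$. Since $q$ is a density, (3) is necessary.

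Conversely, suppose that $f'$ has no zero and that a row applies with (3). The formulas of Steps 1 and 3 define smooth $\psi,g,\zeta$. Taking $q\propto\beta Q$ and $v=p_UV$ gives a reversal. ∎

### S3 Proof of Theorem 2

**Lemma 7** *Let $\rho$ be continuous on $\mathbb R$, let $D$ be an interval, and let $H$ be the set of $d$ for which $\rho(\cdot+d)-\rho$ is bounded on $D$. If $\rho$ is slow on $D$, then $H=\mathbb R$. If $H$ contains a nondegenerate interval, then $\rho$ is slow on $D$.*

*Proof.* The first claim is immediate. By continuity, both $H$ and slowness depend only on which ends of $D$ are infinite. In particular $H$ is a group, so it equals $\mathbb R$ if it contains an interval. It suffices to treat $D=[0,\infty)$.

The function $d\mapsto\sup_{s\geq0}|\rho(s+d)-\rho(s)|$ is finite and lower semicontinuous. By Baire's theorem it is at most some $M$ on an interval $[d_0,d_0+\epsilon]$. For $s\ge0$ and $0\le d\le\epsilon$, compare both $\rho(s)$ and $\rho(s+d)$ with $\rho(s+d+d_0)$. This gives $|\rho(s+d)-\rho(s)|\le2M$, and slowness follows by summing such steps. ∎

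**Necessity.** Suppose that the model is reversible. The differences of values of $h$ fill an interval, and so do those of $k$. Hence (6), (7) and Lemma 7 give, for every interval $D$,

$$\eta\text{ is slow on }D\iff\zeta\text{ is slow on }k(D), \tag{11}$$

$$\eta\text{ is slow on }-h(D)\iff\zeta\text{ is slow on }-D. \tag{12}$$

Assume that $\eta$ is not slow on $\mathbb R$. By (11), $\zeta$ is not slow on $k(\mathbb R)$, and hence not on $\mathbb R$. By (12), $\eta$ is not slow on $-h(\mathbb R)$. In particular $h$ is unbounded.

If $h$ were not injective, it would have a local extremum at some $t_0$. For each small $d>0$, the intermediate value theorem would give $t\in[t_0-d,t_0]$ with $h(t+d)=h(t)$. Then (6) and Lemma 7 would make $\zeta$ slow on $k(\mathbb R)$, a contradiction. So $h$ is injective. In the same way, (7) shows that $k$ is injective. This proves the identifiability claim in b).

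Now let neither tail of $E$ be slow. By (11), $\zeta$ is slow on neither $k([0,\infty))$ nor $k((-\infty,0])$. As $k$ is monotone, these are opposite half-lines. By (12), $h$ is unbounded on both half-lines. Being monotone, $h$ is onto, so $f$ is bijective.

**Sufficiency.** If $f$ is bijective, take $\psi=f$, $g=\phi$, $\zeta=\eta$, any positive density $q$, and $\tilde w=w\,p_U/q$. Then (5) holds, and $\tilde w$ is tame because $\square\log\tilde w=\square\log w$.

If both tails are slow, choose $\psi$ so that $\psi(X)$ is standard normal. Take $g=\phi$, Laplace noise, and any positive density $q$, and define $\tilde w$ by (5). Since $\eta$ and $\zeta$ are slow on $\mathbb R$, the interaction $\square R$ is bounded on strips. So $\tilde w$ is tame. ∎

### S4 A Rigidity Result

The remaining theorems rest on the fact that the approximate relations (6) and (7) force exact affine relations.

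**Proposition 8** *Let $e^\eta$ and $e^\zeta$ be positive continuous densities on $\mathbb R$, with $\eta$ satisfying (4). Let $f,\psi:I\to\mathbb R$ and $k:\mathbb R\to\mathbb R$ be continuous, with $f$ non-constant and at least one of $f,\psi$ onto. If (6) and (7) hold, then $k(z)=\lambda z+c$ and $\psi=\lambda'f+c'$ with $\lambda\lambda'>0$.*

Step 3 below adapts the proof of Solodov's theorem on groups of homeomorphisms of the line (see Navas, 2011, Section 2.2.4).

*Proof.* For $p<q$ put $F_{p,q}(z)=\eta(z-q)-\eta(z-p)$. By (4), $F_{p,q}(z)\to\pm\infty$ as $z\to\pm\infty$. Also $F_{p,r}+F_{r,q}=F_{p,q}$.

**Step 1: reduction to homeomorphisms.** Choose $x,x'$ with $f(x)>f(x')$. By (6), a continuous function of $k(z)$ tends to $+\infty$ as $z\to+\infty$ and to $-\infty$ as $z\to-\infty$. So $k$ has an infinite limit at each end. These limits differ, since otherwise $k$ would take equal values along sequences going to the two ends. Replacing $(k,\psi,\zeta)$ by $(-k,-\psi,\zeta(-\,\cdot))$ if necessary, assume $k(\pm\infty)=\pm\infty$.

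Now take any $x,x'$ and put $d=\psi(x)-\psi(x')$. By (6), as $s\to\pm\infty$ the increment $\zeta(s-d)-\zeta(s)$

- tends to $\pm\infty$ if $f(x)>f(x')$;
- stays bounded if $f(x)=f(x')$;
- tends to $\mp\infty$ if $f(x)<f(x')$.

Thus the sign of $f(x)-f(x')$ depends only on $d$, and it is zero when $d=0$. Hence $f=h\circ\psi$ for a function $h$ on the interval $\psi(I)$. This $h$ is continuous, because each compact subinterval of $\psi(I)$ lies in the image of a compact interval, on which $\psi$ is a quotient map.

By telescoping, $d$ and $d/n$ fall under the same one of the three cases, for every $n\ge1$. If the bounded case occurred for some $d\ne0$, then $h$ would have arbitrarily small periods and be constant. So $h$ is injective, and hence strictly monotone. If it were decreasing, the third case would give $\zeta(s)\to+\infty$ as $s\to+\infty$, contradicting integrability. So $h$ is increasing. Thus $\zeta$ satisfies (4) for small $d$, and by telescoping for all $d$.

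Fix $z,z'$ with $k(z)\ne k(z')$. Along a sequence $x_n$, the left side of (7) is bounded exactly when $f(x_n)$ is, and the right side exactly when $\psi(x_n)$ is. Since $h$ is increasing and one of $f,\psi$ is onto, both are onto. If instead $k(z)=k(z')$, the left side of (7) is bounded on $I$, which forces $z=z'$.

So $k$ and $\ell=h^{-1}$ are increasing homeomorphisms of $\mathbb R$, and (6) becomes

$$F_{p,q}(z)=\zeta(k(z)-\ell(q))-\zeta(k(z)-\ell(p))+O(1). \tag{13}$$

**Step 2: a group with monotone displacements.** Let $\Gamma$ consist of the increasing homeomorphisms $\pi$ of $\mathbb R$ for which there is an increasing homeomorphism $\kappa$ of $\mathbb R$ such that, for each $p<q$,

$$F_{\pi(p),\pi(q)}(\kappa(z))=F_{p,q}(z)+O(1)\quad\text{uniformly in }z.$$

This is a group. It contains all translations, with $\kappa=\pi$. By (13) it also contains $\sigma_d=\ell^{-1}(\ell(\cdot)+d)$, with $\kappa=k^{-1}(k(\cdot)+d)$.

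We claim that the displacement $\pi(u)-u$ is monotone for every $\pi\in\Gamma$. If not, there are $p<r<q$ such that the displacement takes the same value at $p$ and $q$ and a different value at $r$. Composing with a translation, and inverting if necessary, we may assume that $\pi$ fixes $p$ and $q$ and that $r'=\pi(r)>r$. The definition of $\Gamma$, applied to $(p,r)$ and $(r,q)$, gives

$$\begin{aligned}
F_{p,r}(\kappa(z))+F_{r,r'}(\kappa(z))&=F_{p,r}(z)+O(1),\\
F_{r,q}(\kappa(z))-F_{r,r'}(\kappa(z))&=F_{r,q}(z)+O(1).
\end{aligned}$$

Since $F_{r,r'}(\kappa(z))\to+\infty$, there is $z_0$ such that for all $z\ge z_0$,

$$F_{p,r}(\kappa(z))\le F_{p,r}(z)-1,\qquad F_{r,q}(z)\le F_{r,q}(\kappa(z))-1.$$

If $\kappa(z_0)\ge z_0$, the iterates $\kappa^n(z_0)$ stay in $[z_0,\infty)$, and $F_{p,r}$ tends to $-\infty$ along them. Otherwise the iterates $\kappa^{-n}(z_0)$ stay there, and $F_{r,q}$ tends to $-\infty$ along them. Both functions are bounded below on $[z_0,\infty)$, so the claim follows.

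**Step 3: each $\sigma_d$ is a translation.** Fix $d>0$ and put $\sigma=\sigma_d$, so that $\sigma(u)>u$ everywhere. Suppose that its displacement $\delta$ is not constant. We use only that $\Gamma$ contains the translations and has monotone displacements. Both properties are preserved under conjugation by reflections and translations.

If $\delta$ is nonincreasing, reflect $\Gamma$ and replace $\sigma$ by $u\mapsto-\sigma^{-1}(-u)$. We may thus assume that $\delta$ is nondecreasing. Choose a value strictly between $\inf\delta$ and $\sup\delta$, and translate the last point at which it is attained to the origin. Then $\delta(u)>\delta(0)>0$ for all $u>0$.

Define $A,B\in\Gamma$ by $A(u)=\sigma(u)-\delta(0)$ and $B(u)=A(u+1)-1$. We have $A<\sigma$, $A(0)=0$, and $A(u)>u$ for $u>0$. Hence $A^n(u)\to\infty$ and $A^{-n}(u)\to0$ for $u>0$. Also $B(-1)=-1$ and $B(0)>0$.

Choose $j\ge1$ with $A^j(1)>B(1)$, and then $n$ with $A^{-n}(\sigma^j(0))<B(0)$. The element $M=A^{-n}\sigma^jA^n$ satisfies $M(u)>u$ and $M(u)>A^j(u)$ for all $u$. Therefore

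$$M(-1)>B(-1),\qquad M(0)<B(0),\qquad M(1)>B(1).$$

The displacement of $B^{-1}M\in\Gamma$ has signs $+,-,+$ at $-1,0,1$. This contradicts Step 2.

Thus $h(t+d)-h(t)$ does not depend on $t$, for any $d$. Since $h$ is continuous, it is affine. Finally, (7) is relation (13) for the reflected functions $\eta(-\,\cdot)$ and $\zeta(-\,\cdot)$, with $k$ and $\ell$ exchanged. Reflection preserves (4), so Steps 2 and 3 show that $k$ is affine too. Both slopes are positive, and undoing the sign change of Step 1 preserves their product. ∎

### S5 Proofs of Theorem 3 and Corollary 4

Write $\Delta_d\rho=\rho(\cdot+d)-\rho$. We use the following theorem of Whitney (1957); see also Hyers (1961). *If $\rho$ is continuous on $\mathbb R$ and $\sup_{s,d}|\Delta_d^n\rho(s)|<\infty$, then $\rho$ differs from a polynomial of degree less than $n$ by a bounded function.* The differencing in the next lemma follows the proof of the Darmois–Skitovich theorem (see Kagan et al., 1973).

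**Lemma 9** *Let $e^\eta$ and $e^\zeta$ be positive continuous densities, and let $m>0$. Suppose that $\eta(z-u)-\zeta(mz-u)$ has bounded interaction on $\mathbb R^2$. If $m=1$, then $\eta(s)-\zeta(s)=cs+O(1)$ for some $c$. If $m\ne1$, both densities are nearly Gaussian.*

*Proof.* The hypothesis says that

$$\Delta_d\Delta_{d'}\eta(z-u)-\Delta_d\Delta_{md'}\zeta(mz-u)$$

is bounded in all four variables. If $m=1$, apply Whitney's theorem to $\eta-\zeta$ with $n=2$.

If $m\ne1$, the arguments $z-u$ and $mz-u$ vary independently. Taking a further difference in one while fixing the other shows that the third differences of $\eta$ and of $\zeta$ are uniformly bounded. Each function is therefore a quadratic plus a bounded function. Integrability makes the quadratic coefficients negative. ∎

*Proof of Theorem 3.* Suppose that the model is reversible. Since $\psi$ is onto, Proposition 8 applies. It shows that $f$ is bijective and that, after rescaling the backward model and shifting its noise, $t=u$ and $k(z)=mz$ with $m>0$. By (5),

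$$\beta(z)\,p_U(u)\,e^{R(u,z)}\asymp v(u)\,q(z),\qquad R(u,z)=\eta(z-u)-\zeta(mz-u). \tag{14}$$

By Fubini's theorem, we can fix $u$ so that $q(z)\asymp\beta(z)e^{R(u,z)}$. Now apply Lemma 9.

If $m=1$, then $q\asymp\beta e^{cz}$, which gives a). If $m\ne1$, let $\sigma^2$ and $\tilde\sigma^2$ be the variances of the two comparison Gaussians. Then $q\asymp\beta e^{-c'z^2+nz}$ for some $n$, where

$$c'=\frac1{2\sigma^2}-\frac{m^2}{2\tilde\sigma^2}.$$

Any $c$ strictly between $c'$ and $1/(2\sigma^2)$ gives b). This direction has not used A1.

Conversely, let $f$ be bijective. Under a), take the backward population of row 0, which exists because $\mathbb Ee^{-cE}<\infty$. Under b), absorb the mean of the comparison Gaussian into $f$ and rescale so that $\sigma=1$ and $c<1/2$. Then take row 1 with $m=1-2c$ and $n=0$. Neither construction needs derivatives. In both cases (10) holds with $\asymp$ in place of $\propto$. So the ratio of the selected density to the backward population density is $\asymp p_UV$, a function of $x$ alone. This ratio is the required weight. ∎

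*Proof of Corollary 4.* Suppose that the model is reversible, and take $\beta\equiv v\equiv1$ above. Condition a) fails, so $m\ne1$. Hence $E$ is nearly Gaussian, and $R$ is a quadratic plus a bounded function. Fixing a suitable $z$ in (14) gives $p_U(u)\asymp e^{-R(u,z)}$. Since $p_U$ is integrable, $U$ is nearly Gaussian.

Conversely, the stated conditions make the selected density of $(U,Z)$ comparable to a bivariate Gaussian density with nonzero correlation. That density defines a backward model with $\psi=f$, and the ratio of the two densities is the required weight. ∎

### S6 Proof of Theorem 5

Put $k=\tilde\phi\circ\phi^{-1}$, $\psi=\tilde f$, and $\zeta=\log p_{\tilde E}$. Let $\mu$ and $\tilde\mu$ be the two population laws of $X$. Equality of the selected laws shows that $\mu$ and $\tilde\mu$ have the same null sets, as do the measures $dz$ and $|dk(z)|$. Hence, $\mu\otimes dz$-almost everywhere,

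$$\eta(z-f(x))-\zeta(k(z)-\psi(x))$$

equals $\log\tilde w-\log w$ plus a function of $x$ plus a function of $z$. Since $\mu$ has full support, continuity yields (6) and (7) as in S1. Proposition 8 gives a).

For b), rescale the second model and shift its noise so that $\tilde f=f$ and $k(z)=mz$. The displayed function has bounded interaction and $f$ is onto, so Lemma 9 applies. As $E$ is not nearly Gaussian, $m=1$ and $p_{\tilde E}\asymp p_Ee^{-cs}$. Equating the selected densities at a suitable fixed $x$ gives $\tilde\beta\asymp\beta e^{cz}$. ∎

### S7 Proof of Theorem 6

The reduction to two variables through a last child follows Peters et al. (2014). Let $G$ and $\tilde G$ be the two DAGs. Put $p_l=p_{E_l}(\phi_l(x_l)-f_l(x_{\mathrm{pa}(l)}))$, and define $\tilde p_l$ similarly. These factors are positive, continuous and bounded.

The two population laws are within constant factors of each other. We show that this implies $G=\tilde G$, by induction on the number of variables. The case of one variable is trivial.

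Comparing marginals gives $|d\tilde\phi_l|=r_l(x_l)\,|d\phi_l|$ with $r_l>0$. Therefore

$$\prod_l p_l\asymp\prod_l\tilde p_l\,r_l \tag{15}$$

almost everywhere with respect to $\bigotimes_l|d\phi_l|$. Given indices $i$ and $j$, a *slice* is obtained by fixing all the other coordinates. By Fubini's theorem, (15) holds almost everywhere on almost every slice.

If a mechanism depends on one of the two free coordinates, the slices on which it does so form a nonempty open set. We can therefore choose such a slice on which (15) holds. If this mechanism belongs to the other free coordinate, then by (4) its log-factor has unbounded interaction on the slice.

Let $j$ be a sink of $G$, and suppose that it has children in $\tilde G$. Let $i$ be the last of them in a topological order of $\tilde G$. On the left of (15), only $p_j$ contains $x_j$. On the right, only $\tilde p_i$ contains both $x_i$ and $x_j$. Choose a slice as above on which $\tilde f_i$ is non-constant in $x_j$. There $\log p_j-\log\tilde p_i$ has bounded interaction and $\log\tilde p_i$ does not. So $f_j$ is non-constant in $x_i$ on the slice, and $j$ has a parent in $G$.

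On this slice, the left side of (15) is proportional to a forward model $X_i\to X_j$ with weight $1$. The law of its cause can be normalized because $p_i$ is integrable and the other factors are bounded.

The right side is proportional to a weighted backward model with conditional density $\tilde p_i$. The other factors containing $x_j$ give the law of its cause, which can be normalized for the same reason. The factors of the children of $i$ form a weight $v(x_i)$.

By (15), the forward model is reversible within approximately outcome-dependent selection, with $\beta\equiv1$. The necessity part of Theorem 3 makes $E_j$ nearly Gaussian, contrary to the hypothesis. So $j$ is a sink of both graphs.

If some $i$ were a parent of $j$ in only one graph, then on a suitable slice the logarithm of one side of (15) would have unbounded interaction and that of the other side none. Hence the parent sets of $j$ agree. Integrating out $x_j$ leaves two light-tailed PNL models whose laws are again within constant factors of each other, and the induction hypothesis completes the proof. ∎
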